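\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\def\R{\mathbb{R}}
\def\F{\mathcal{F}}
\def\I{\mathrm{I}}
\def\IS{\mathrm{IS}}
\def\IG{\mathrm{IG}}
\def\one{\mathbf{1}}
\def\kth{k^{\text{th}}}
\newcommand{\pt}[1]{\langle #1\rangle}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\title{Integrating Synergy Functions: Unique Interaction Methods Below Full Order for Machine-Learning Explainability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An interaction method of order $k$ explains the output of a model with $n$ features by scoring every group of at most $k$ features. Lundstrom and Razaviyayn proved that four axioms determine a unique method at full order, $k=n$, where the explanation has $2^n-1$ entries. We extend their theorem to lower orders. We add one axiom, which is vacuous at full order: the score of a group can be computed after all other features have been bundled into one. On polynomial, analytic or smooth models, the five axioms have a unique solution if and only if $k=n$ or $n\ge 2k+1$. We do not assume full linearity, symmetry, continuity, or any rule for distributing monomials. The solution, Integrated Synergies, is Integrated Gradients at $k=1$ and the synergy function at $k=n$. At $k=2$ it takes $n+1$ runs of Integrated Gradients. For $k<n\le 2k$, uniqueness fails even among linear and symmetric methods, but monotonicity restores it at every order except $k=n-1$. Finally, some smoothness is necessary: for $k\le n-2$ the axioms have no solution on the class of all ReLU networks.
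\end{abstract}

\section{Introduction}
The features of a machine learning model rarely act separately, so one score per feature gives only a partial explanation of a prediction. \textit{Attributions} such as Integrated Gradients \cite{STY17} have therefore been extended to \textit{interactions}, which score groups of features \cite{SDA20}, \cite{JSL21}, \cite{TYR23}. These extensions disagree with one another even on small polynomials. Game theory suggests a way to choose among them: state the properties an explanation should have, and show that only one method has them.

For continuous inputs, Lundstrom and Razaviyayn \cite[Theorem 1]{LR23a} did this at full order. They showed that four mild axioms force a method that scores \emph{all} groups to be the synergy function. In applications, however, the order $k$ is small and the number of features $n$ is large. For $k<n$ their uniqueness results assume linearity and prescribe the value of the method on every synergy function or, given a continuity axiom, on every monomial. They leave open which distribution rule should be prescribed.

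This paper derives the rule from axioms. Its contributions are the following:
\begin{itemize}
\item We add one axiom, bundling, to the four of \cite{LR23a}, and show that on smooth models the five axioms determine a unique method exactly when $k=n$ or $n\geq 2k+1$ (Theorem~\ref{thm:main}). At $k=n$ the axioms reduce to the original four. For a method defined for any number of features and unaffected by unused ones, uniqueness holds for all $k$ and $n$ (Corollary~\ref{cor:alln}).
\item We give the method in closed form. It is a signed sum of Integrated Gradients at $\sum_{r<k}\binom nr$ baselines, and it distributes a monomial by sampling $k$ features without replacement, with the exponents as weights (Proposition~\ref{prop:formulas}).
\item We settle the remaining orders for fixed $n$. Linearity and symmetry restore uniqueness at none of them. Monotonicity restores it at all of them except $k=n-1$ (Theorem~\ref{thm:mono}).
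\item We show that the restriction to smooth models, which is not needed at full order, cannot simply be dropped at lower orders (Proposition~\ref{prop:relu}).
\end{itemize}

\section{Background}

\subsection{Notation and Terminology}
Let $N=\{1,\dots,n\}$ and $1\le k\le n$, and let $[a,b]\subset\R^n$ be a box with $a_i<b_i$ for all $i$. Fix one of three kinds of function on Euclidean spaces: polynomial, real-analytic, or $C^\infty$. We call functions of the chosen kind \textit{admissible}. Admissibility is preserved by sums, products, partial derivatives, composition with polynomial maps, and integration of one variable over $[0,1]$. Unless stated otherwise, the model class $\F$ consists of the restrictions to $[a,b]$ of the admissible functions on $\R^n$. The analytic class contains, for instance, feed-forward networks with sigmoid, softplus, swish and softmax layers.

A \textit{$\kth$-order interaction method} $\I$ assigns a real number $\I_S(x,x',F)$ to each input $x\in[a,b]$, baseline $x'\in[a,b]$, model $F\in\F$ and group $S\subseteq N$ with $1\le|S|\le k$. We do not score the empty group, and we write $\I_S(F)$ when $x,x'$ are fixed.

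The vector $y_S$ agrees with $y$ on $S$ and with $x'$ elsewhere, while $y|_S\in\R^S$ lists the coordinates of $y$ in $S$. For $u\in\R^S$ and $t\in\R$, the point $\pt{u,t}_S\in\R^n$ agrees with $u$ on $S$ and has all other coordinates equal to $t$. We put $\partial_S=\prod_{i\in S}\partial_i$. The \textit{normalized model} of $F$, denoted by the corresponding lower-case letter, is
\[
f(z)=F\big(x_1'+z_1(x_1-x_1'),\dots,x_n'+z_n(x_n-x_n')\big),\qquad z\in[0,1]^n.
\]
It has baseline $0$ and input $\one=(1,\dots,1)$.

\subsection{Axioms}
The first four axioms come from \cite{LR23a}. Each is required for all $x,x'$.
\begin{enumerate}[series=ax]
\item \textbf{Completeness}: $\sum_{1\le|S|\le k}\I_S(F)=F(x)-F(x')$.
\item \textbf{Null Feature}: $\I_S(F)=0$ whenever $F$ does not vary in some feature of $S$.
\item \textbf{Linearity of Zero-Valued Functions}: $\I_S(G)=0$ implies $\I_S(F+G)=\I_S(F)$ for all $F$.
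\item \textbf{Baseline Test}: $\I_S(F)=0$ whenever $|S|<k$ and $y\mapsto F(y_S)$ is constant.
\end{enumerate}
For $k=n$ these are the hypotheses of \cite[Theorem 1]{LR23a}, since the baseline test for $S=N$ follows from null feature. For $k<n$ the test cannot be imposed on groups of size $k$, because all scores of $\prod_{i\in N}(y_i-x_i')$ would then vanish.

We will also refer to two properties that we do not assume. A method is \textit{linear} if it is linear in $F$. It is \textit{symmetric} if relabeling the features in $x$, $x'$ and $F$ relabels the scores in the same way.

\subsection{The Synergy Function}
The synergy of $S$ is
\[
\phi_S(F)(y)=\sum_{T\subseteq S}(-1)^{|S|-|T|}F(y_T).
\]
It depends only on $y|_S$, it vanishes if $y_i=x_i'$ for some $i\in S$, and $F=\sum_{S\subseteq N}\phi_S(F)$. It is the continuous-input form of the Harsanyi dividend \cite{Har63}, and the sum is also known as the anchored decomposition \cite{KSWW10}. The result we extend, \cite[Theorem 1 and Corollary 1]{LR23a}, states that for $k=n$ the only method satisfying Axioms 1--4 is $\I_S(F)=\phi_S(F)(x)$. It requires no regularity of $F$.

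\subsection{Attribution and Interaction Methods}
\textbf{Integrated Gradients} \cite{STY17} is the Aumann--Shapley method \cite{AS74} applied to a model:
\[
\IG_i(x,x',F)=(x_i-x_i')\int_0^1\partial_iF\big(x'+t(x-x')\big)\,dt.
\]
It has many characterizations, both in cost sharing \cite{BH82}, \cite{You85}, \cite{FM99} and in machine learning \cite{LR23b}. These concern $k=1$.

At higher orders, \textbf{Shapley--Taylor} \cite{SDA20} and \textbf{Faith-Shap} \cite{TYR23} are characterized among linear, symmetric indices of set functions, so they see only the values $F(x_T)$. Shapley--Taylor reports the synergies of groups smaller than $k$, and divides every other synergy $\phi_T(F)(x)$ equally among the $k$-subsets of $T$.

Among gradient-based methods, the \textbf{Integrated Hessian} \cite{JSL21} applies IG to its own output. Higher iterates are studied in \cite{LR23a} and \cite{BFD25}, and a second-order score for similarity models in \cite{HLZ21}. \textbf{Sum of Powers} \cite{LR23a} applies Shapley--Taylor to IG, and \cite{BBF26} splits its pairwise scores into directed parts. Aumann-SHAP \cite{BM26} divides each synergy among single features. We know of no earlier characterization of a gradient-based method of order $1<k<n$ that does not prescribe its action on monomials.

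\section{Integrated Synergies as the Unique $\kth$-Order Account of Interactions}

\subsection{Motivation: Bundled Features}
Take $x'=0$, $x=\one$ and $k=2$, and compare
\[
F(y)=y_1y_2y_3y_4,\qquad G(y)=y_1y_2y_3^2 .
\]
We obtain $G$ from $F$ by treating features $3$ and $4$ as one feature, as when two pixels are merged into a superpixel. Nothing has been done to features $1$ and $2$. Yet Shapley--Taylor raises the score of $\{1,2\}$ from $1/6$ to $1/3$, and Sum of Powers raises it from $1/6$ to $1/4$. For these methods, the interaction between two regions of an image depends on how finely the background is segmented.

To exclude this, define the \textit{bundled model} $B_SF(v,t)$, for $v\in\prod_{i\in S}[a_i,b_i]$ and $t\in[0,1]$, as the value of $F$ at the point $y$ with
\[
y_i=v_i\quad(i\in S),\qquad y_j=x_j'+t(x_j-x_j')\quad(j\notin S).
\]
The features of $S$ stay separate, and the others move together from baseline to input.
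\begin{enumerate}[resume=ax]
\item \textbf{Bundling}: For each $S$ with $|S|=k$, the score $\I_S(x,x',F)$ is a function of $(x|_S,\,x'|_S,\,B_SF)$.
\end{enumerate}
The function is arbitrary and may differ from group to group. For $k=n$ the axiom is vacuous, since $B_NF(v,t)=F(v)$. Bundling is related to the merging and reallocation axioms of cost sharing and claims problems \cite{Spr05}, \cite{JMS07}. It concerns only the features left out of the merger.

\subsection{Unique $\kth$-Order Interactions}
For a smooth function $f$ and $S\subseteq N$, put
\begin{equation}\label{eq:HJ}
H_Sf(u,t)=(\partial_Sf)(\pt{u,t}_S),\qquad J_S(f)=\int_{[0,1]^S}H_Sf(u,\min u)\,du .
\end{equation}
Here $\min u=\min_{i\in S}u_i$. An empty minimum equals $1$, so $J_\emptyset(f)=f(\one)$. For comparison, the fundamental theorem of calculus gives
\begin{equation}\label{eq:phi}
\phi_S(F)(x)=\int_{[0,1]^S}H_Sf(u,0)\,du .
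\end{equation}

\begin{definition}[Integrated Synergies]
The Integrated Synergies method of order $k$ is
\[
\IS^k_S(x,x',F)=\begin{cases}\phi_S(F)(x)&\text{if }|S|<k,\\ J_S(f)&\text{if }|S|=k.\end{cases}
\]
\end{definition}
The synergy holds the features outside $S$ at the baseline, whereas $J_S$ advances them as far as the least advanced member of $S$. This parallels the random-order formula for Shapley--Taylor \cite{SDA20}, which takes a discrete derivative at the set of features preceding all of $S$. We have $\IS^1=\IG$, and $\IS^n$ is the synergy function.

\begin{theorem}\label{thm:main}
Let $1\le k\le n$. The method $\IS^k$ is linear and symmetric, and satisfies Axioms 1--5.
\begin{enumerate}[label=(\roman*)]
\item If $k=n$ or $n\geq2k+1$, it is the only $\kth$-order interaction method on $[a,b]\times[a,b]\times\F$ that satisfies Axioms 1--5.
\item If $k<n\le2k$, infinitely many linear and symmetric methods satisfy Axioms 1--5.
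\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:main}. The induction of \cite{LR23a} determines the scores of groups smaller than $k$ and the \emph{sum} of the scores of groups of size $k$. At full order that sum has one term. Below full order it has $\binom nk$ terms, and we separate them with the following result, proved in Appendix~\ref{app:interp}.

\begin{proposition}[Interpolation]\label{prop:interp}
Let $k\ge0$ and $n\geq 2k+1$. For each $k$-subset $S$ of $N$, let $h_S$ be any admissible function on $\R^S\times\R$. Then there is an admissible $f$ on $\R^n$ with $H_Sf=h_S$ for all $|S|=k$. If the $h_S$ are jointly admissible in their arguments and some further real parameters, then $f$ can be chosen to be so too.
\end{proposition}
The axioms imply that the score of a $k$-subset $S$ depends only on the mixed derivative of its bundled model. Proposition~\ref{prop:interp} yields a second model in which this derivative is unchanged for $S$ and vanishes for every other $k$-subset. Completeness for the second model then determines the score of $S$. The construction is exact, which is why we need neither continuity nor full linearity.

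Methods in use are not tied to one value of $n$, and for them the threshold disappears.
\begin{corollary}\label{cor:alln}
Suppose a $\kth$-order method is defined, and satisfies Axioms 1--5, on every box of every dimension $n\ge k$. Suppose also that appending a feature in which the model does not vary leaves the scores of the original groups unchanged. Then the method is $\IS^k$ in every dimension.
\end{corollary}
Indeed, $\IS^k$ has the stated property, so we may append $k+1$ such features and apply Theorem~\ref{thm:main}(i).

\subsection{Properties of Integrated Synergies}
Although Eq.~\eqref{eq:HJ} contains derivatives of order $k$, the method needs only gradients.
\begin{proposition}\label{prop:formulas}
Let $|S|=k$.
\begin{enumerate}[label=(\roman*)]
\item For every $F\in\F$,
\begin{equation}\label{eq:IGform}
\IS^k_S(x,x',F)=\sum_{R\subsetneq S}(-1)^{k-1-|R|}\sum_{i\in S\setminus R}\IG_i(x,x_R,F).
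\end{equation}
\item Let $F(y)=\prod_i(y_i-x_i')^{m_i}$ have at least $k$ positive exponents. Draw $k$ features without replacement, each time choosing a remaining feature $i$ with probability proportional to $m_i$. Then $\IS^k_S(F)$ equals $F(x)$ times the probability that the set drawn is $S$.
\item On multilinear models, $\IS^k$ is the Shapley--Taylor index of order $k$.
\end{enumerate}
\end{proposition}
See Appendix~\ref{app:formulas} for the proof. By Eq.~\eqref{eq:IGform}, all scores of size $k$ come from $\sum_{r<k}\binom nr$ runs of IG. For $k=2$ this is $n+1$ runs:
\[
\IS^2_{\{i,j\}}(F)=\big[\IG_i(x,x_{\{j\}},F)-\IG_i(x,x',F)\big]+\big[\IG_j(x,x_{\{i\}},F)-\IG_j(x,x',F)\big].
\]
By contrast, the defining formula of Sum of Powers involves exponentially many masked inputs. The general idea of measuring an interaction as the change in one feature's attribution when another feature is altered is earlier; see \cite{GSFK18} and \cite{BBF26}.

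The sampling scheme in (ii) is the Plackett--Luce model \cite{Luc59}, \cite{Pla75}, that is, repeated softmax sampling with logits $\log m_i$. The concluding section of \cite{LR23a} speculates that some softmax weighting might improve on Sum of Powers. Theorem~\ref{thm:main} singles out one such weighting.

\subsection{Axioms and the Distribution of Synergies}
Axiom 4 sends every synergy of more than $k$ features to groups of size exactly $k$. In the terminology of \cite{LR23a}, it makes the method \textit{top-distributing}. That paper also considers a weaker test, which says nothing about large synergies:
\begin{equation}\label{eq:weak}
\I_T(\phi_S(F))=0\qquad\text{whenever }\emptyset\ne T\subsetneq S\text{ and }|S|\le k.
\end{equation}
If bundling is required of all groups, top distribution becomes a consequence.
\begin{corollary}\label{cor:weak}
Let $k=n$ or $n\ge 2k+1$. Then $\IS^k$ is the unique method that satisfies Axioms 1--3, Eq.~\eqref{eq:weak}, and bundling for all groups of size at most $k$.
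\end{corollary}
The proof is in Appendix~\ref{app:weak}. Appendix~\ref{app:table} shows that none of Axioms 1--5 can be dropped from Theorem~\ref{thm:main} when $k\geq2$ and $n\geq 2k+1$.

\section{High Orders and Monotonicity}
For fixed $n$, Theorem~\ref{thm:main} leaves a choice of method when $n/2\le k<n$. Linearity and symmetry do not remove this choice. We consider instead the requirement that a group whose interaction is stronger everywhere should not receive a smaller score.
\begin{enumerate}[resume=ax]
\item \textbf{Monotonicity}: If $|S|=k$ and the normalized models satisfy $\partial_Sf\le\partial_Sg$ on $[0,1]^n$, then $\I_S(F)\le\I_S(G)$.
\end{enumerate}
For $k=1$ this is the monotonicity axiom of \cite{LR23b}, which goes back to Young \cite{You85}. Unlike the symmetric monotonicity used in their characterizations, it never compares two different groups.

\begin{theorem}\label{thm:mono}
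Let $1\le k\le n$. The method $\IS^k$ satisfies Axioms 1--6. It is the only $\kth$-order interaction method that does so if and only if $k\neq n-1$.
\end{theorem}
The proof is in Appendix~\ref{app:mono}. The exception arises because a group of size $n-1$ leaves only one feature outside, so there is nothing to merge.

\section{Models of Lower Regularity}
Eq.~\eqref{eq:IGform} defines $\IS^k$ for every continuously differentiable model. With a continuity assumption, the characterization extends to these models.
\begin{corollary}\label{cor:C1}
Let $k=n$ or $n\ge2k+1$, and replace $\F$ by any linear subspace of $C^1([a,b])$ containing the polynomials. Then $\IS^k$ is the unique method that satisfies Axioms 1--5 and is continuous in $F$ for the $C^1$ norm.
\end{corollary}
The full-order theorem holds for arbitrary functions. The next result shows that the same generality is impossible for $k\le n-2$.
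\begin{proposition}\label{prop:relu}
Let $1\le k\le n-2$. On a model class containing all ReLU networks on $[a,b]$, no $\kth$-order method satisfies Axioms 1, 2, 4 and 5.
\end{proposition}
Both statements are proved in Appendix~\ref{app:regularity}.

\section{Concluding Remarks}
A unique account of interactions does not require scoring all $2^n-1$ groups. For smooth models with more than $2k$ features, the full-order axioms and bundling determine every score of order $k$. Linearity, symmetry, monotonicity and the rule for monomials all follow from them.

Whether bundling is appropriate depends on the application. It suits inputs such as images and signals, whose division into features is chosen by the analyst. It is less compelling when each feature has a fixed meaning of its own. By Proposition~\ref{prop:relu}, a user who needs an explanation for every ReLU network at every input must give up bundling or one of the other axioms.

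\appendix
\section*{Appendix}

\section{Table of Methods}\label{app:table}
The table compares second-order methods on polynomials in $n\geq4$ features. All four satisfy Axioms 1--3. The last two columns give the score of $\{1,2\}$ at $x'=0$, $x=\one$.
\begin{center}
\begin{tabular}{|l|c|c|c|c|}
\hline
Name & Baseline test & Bundling & $y_1y_2y_3y_4$ & $y_1y_2y_3^2$\\
\hline\hline
Shapley--Taylor & yes & no & $1/6$ & $1/3$\\
Sum of Powers & yes & no & $1/6$ & $1/4$\\
Integrated Hessian & no & yes & $1/8$ & $1/8$\\
Integrated Synergies & yes & yes & $1/6$ & $1/6$\\
\hline
\end{tabular}
\end{center}
For $k\geq2$ and $n\geq2k+1$, each method below differs from $\IS^k$ and satisfies all of Axioms 1--5 except the one with the same number.
\begin{enumerate}
\item The zero method.
\item $\IS^k$, with $F(x')$ added to the score of one $k$-subset and subtracted from that of another.
\item $\IS^k$, with $\phi_{\{1\}}(F)(x)\,\phi_{\{2\}}(F)(x)$ added to the score of $\{1\}$ and subtracted from that of $\{2\}$.
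\item $\IS^{k-1}$, with score zero for all $k$-subsets.
\item Shapley--Taylor of order $k$.
\end{enumerate}

\section{Proof of Proposition~\ref{prop:interp}}\label{app:interp}
For $u\in\R^Q$ and $j\notin Q$, write $(u,t)\in\R^{Q\cup\{j\}}$ for the extension of $u$ with $j^{\text{th}}$ coordinate $t$. The chain rule gives
\begin{equation}\label{eq:transport}
\frac{\partial}{\partial t}H_Qf(u,t)=\sum_{j\notin Q}H_{Q\cup\{j\}}f\big((u,t),t\big).
\end{equation}

\subsection{A Lemma on Null Designs}
Let $U$ be a finite set. For a list $\pi$ of $\ell$ ordered pairs made of $2\ell$ distinct elements of $U$, put $P_\pi(z)=\prod_{(p,q)\in\pi}(z_p-z_q)$. Let $e_\pi(L)$ be the coefficient of $z^L=\prod_{j\in L}z_j$ in $P_\pi$. It is $\pm1$ if $L$ consists of one element from each pair, and $0$ otherwise. The next lemma is classical \cite{GJ73}, \cite{GLL80}; we include a proof for completeness.

\begin{lemma}\label{lem:design}
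Let $c$ be a real function on the $\ell$-subsets of $U$ such that $\sum_{j\in U\setminus L'}c(L'\cup\{j\})=0$ for every $(\ell-1)$-subset $L'$. Then $c$ is a linear combination of the $e_\pi$.
\end{lemma}
\begin{proof}
The case $\ell=0$ is trivial. Put $P=\sum_Lc(L)z^L$ and $D=\sum_{j\in U}\partial_j$, so that the hypothesis reads $DP=0$. Declare the multilinear monomials orthonormal. The adjoint of $D$ is $D^*z^L=\sum_{j\notin L}z^{L\cup\{j\}}$, and $DD^*-D^*D$ is multiplication by $|U|-2\ell$ in degree $\ell$. Hence $\|D^*P\|^2=(|U|-2\ell)\|P\|^2$, and $P=0$ if $|U|<2\ell$.

For $|U|\ge2\ell\geq 2$ we use induction on $|U|$. Fix $v\in U$ and write $P=z_vP_1+P_0$ with $P_0,P_1$ free of $z_v$. The coefficient of $z_v$ in $DP$ is $DP_1$, so $DP_1=0$. By induction, $P_1=\sum_\pi\lambda_\pi P_\pi$, where each $\pi$ has $\ell-1$ pairs in $U\setminus\{v\}$. As $2\ell-2<|U|-1$, each $\pi$ omits some $v_\pi\in U\setminus\{v\}$. The polynomial $P-\sum_\pi\lambda_\pi(z_v-z_{v_\pi})P_\pi$ is multilinear, homogeneous of degree $\ell$, free of $z_v$, and annihilated by $D$. The induction hypothesis applies to it.
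\end{proof}

\subsection{Construction of the Interpolating Function}
\begin{proof}[Proof of Proposition~\ref{prop:interp}]
Every operation below preserves joint admissibility in any further parameters, so we suppress them. We use induction on $k$. For $k=0$, take $f(z)=h_\emptyset(z_1)$. Now let $k\geq1$.

\medskip\noindent\textbf{Step 1: Reduction by order $k-1$.}
By induction there is an admissible $f_1$ such that, for all $|Q|=k-1$,
\[
H_Qf_1(u,t)=\int_0^t\sum_{j\notin Q}h_{Q\cup\{j\}}\big((u,s),s\big)\,ds .
\]
It suffices to interpolate the functions $h_S-H_Sf_1$. By Eq.~\eqref{eq:transport}, we may therefore assume that
\begin{equation}\label{eq:balanced}
\sum_{j\notin Q}h_{Q\cup\{j\}}\big((u,t),t\big)=0\qquad\text{for all }|Q|=k-1,\ u\in\R^Q,\ t\in\R .
\end{equation}

\medskip\noindent\textbf{Step 2: Synergy decomposition at the baseline $t$.}
For $W\subseteq S$, let $u^{W,t}\in\R^S$ agree with $u$ on $W$ and equal $t$ on $S\setminus W$. For $R\subseteq S$ and $u\in\R^R$, define
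\[
h_{S,R}(u,t)=\sum_{W\subseteq R}(-1)^{|R|-|W|}h_S(u^{W,t},t).
\]
Then $h_S(u,t)=\sum_{R\subseteq S}h_{S,R}(u|_R,t)$, and $h_{S,R}$ vanishes if $u_i=t$ for some $i\in R$. If $R\subseteq Q$ and $|Q|=k-1$, taking the same alternating sum in Eq.~\eqref{eq:balanced} gives $\sum_{j\notin Q}h_{Q\cup\{j\},R}=0$.

Fix $R$ with $|R|=r\le k$, and put $\ell=k-r$ and $U=N\setminus R$. We have shown that, for each $(u,t)$, the function $L\mapsto h_{R\cup L,R}(u,t)$ on $\ell$-subsets of $U$ satisfies the hypothesis of Lemma~\ref{lem:design}. Expand it in a fixed basis chosen from among the $e_\pi$:
\[
h_{R\cup L,R}(u,t)=\sum_\pi e_\pi(L)\,g_{R,\pi}(u,t).
\]
Each $g_{R,\pi}$ is a linear combination, with constant coefficients, of the functions $h_{R\cup L,R}$. So it is admissible and vanishes if $u_i=t$ for some $i\in R$. It now suffices to find, for each $R$, $\pi$ and $g=g_{R,\pi}$, an admissible $f$ such that for all $|S|=k$,
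\begin{equation}\label{eq:target}
H_Sf(u,t)=\begin{cases}e_\pi(S\setminus R)\,g(u|_R,t)&\text{if }R\subseteq S,\\0&\text{otherwise.}\end{cases}
\end{equation}
The sum of these functions over $R$ and $\pi$ then interpolates the $h_S$.

\medskip\noindent\textbf{Step 3: Products of differences.}
Define admissible functions on $\R^R\times\R$ by
\[
\tilde g(u,t)=\int_{[0,1]^R}(\partial_Rg)\big((t+s_i(u_i-t))_{i\in R},\,t\big)\prod_{i\in R}(1-s_i)\,ds,
\qquad \Gamma(u,t)=\tilde g(u,t)\prod_{i\in R}(u_i-t)^2 .
\]
For $R=\emptyset$ both equal $g$. By a change of variables, $\Gamma$ is the integral of $\partial_Rg(v,t)\prod_{i\in R}(u_i-v_i)$ with each $v_i$ running from $t$ to $u_i$. Hence $\partial_R\Gamma$ is the integral of $\partial_Rg$ over the same range. This equals $g(u,t)$, because $g$ vanishes at every other corner of the range.

The set $R$ and the pairs of $\pi$ use $r+2\ell=2k-r$ indices. Since $n\geq2k+1$, at least $r+1$ indices remain. From them choose distinct indices $o$ and $\sigma(i)$, $i\in R$, and put\footnote{Products of differences along the edges of a graph are a standard way to produce polynomials that vanish when many coordinates coincide; see \cite{LL81}.}
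\[
f(z)=\tilde g(z|_R,z_o)\;P_\pi(z)\prod_{i\in R}(z_i-z_{\sigma(i)})(z_i-z_o).
\]
Let $|S|=k$. A factor $z_p-z_q$ with $p,q\notin S$ vanishes at $\pt{u,t}_S$. Suppose $f(\pt{u,t}_S)$ is not identically zero. Then $S$ meets each of the $r$ pairs $\{i,\sigma(i)\}$ and each of the $\ell$ pairs of $\pi$. These $k$ pairs are disjoint, so $S$ consists of one element from each, and $o\notin S$. The factors $z_i-z_o$ now force $R\subseteq S$. Thus $S=R\cup L$ with $e_\pi(L)\neq0$. For every $S$ of this form,
\[
f(\pt{u,t}_S)=e_\pi(L)\,\Gamma(u|_R,t)\prod_{j\in L}(u_j-t).
\]
We obtain $H_Sf$ by differentiating $f(\pt{u,t}_S)$ once in each $u_i$. So Eq.~\eqref{eq:target} holds for these $S$, and for all other $S$ both of its sides are zero.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Integrated Synergies Satisfies the Axioms}\label{app:exist}
Linearity, and hence Axiom 3, is clear from the definition, as is symmetry. If $F$ does not vary in a feature of $S$, then $H_Sf=0$, which gives null feature by Eqs.~\eqref{eq:HJ} and \eqref{eq:phi}. If $F(y_S)$ is constant and $S\neq\emptyset$, then $\phi_S(F)=0$, which gives the baseline test. The data $(x|_S,x'|_S,B_SF)$ determine $f(\pt{u,t}_S)$, and so $H_Sf$, on $[0,1]^S\times[0,1]$. This gives bundling for groups of every size.

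For completeness, let $|R|=r<n$. By Eqs.~\eqref{eq:HJ}, \eqref{eq:phi} and \eqref{eq:transport},
\[
J_R(f)-\phi_R(F)(x)=\sum_{j\notin R}\int_{[0,1]^R}\int_0^{\min u}H_{R\cup\{j\}}f\big((u,t),t\big)\,dt\,du .
\]
The $j^{\text{th}}$ term is the part of the integral $J_{R\cup\{j\}}(f)$ on which coordinate $j$ is smallest. Ties have measure zero, so summing over $R$ gives
\[
\sum_{|R|=r}J_R(f)-\sum_{|R|=r}\phi_R(F)(x)=\sum_{|S|=r+1}J_S(f).
\]
Starting from $J_\emptyset(f)=F(x)$, we obtain for $0\le k\le n$
\begin{equation}\label{eq:complete}
\sum_{|S|=k}J_S(f)=F(x)-\sum_{|R|<k}\phi_R(F)(x).
\end{equation}
Since $\phi_\emptyset(F)=F(x')$, this is completeness.

\subsection{Consequences of the Axioms}
The first lemma is the induction of \cite[Theorem 1]{LR23a}, stopped at size $k$.
\begin{lemma}\label{lem:lower}
If $\I$ satisfies Axioms 1--4, then $\I_S(F)=\phi_S(F)(x)$ for $|S|<k$, and $\sum_{|S|=k}\I_S(F)=\sum_{|S|=k}J_S(f)$.
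\end{lemma}
\begin{proof}
Let $|S|<k$ and $F_S(y)=F(y_S)$. Axiom 4 applies to $F-F_S$, so $\I_S(F)=\I_S(F_S)$ by Axiom 3. Axioms 1 and 2 give
\[
\sum_{\emptyset\ne T\subseteq S}\I_T(F_S)=F(x_S)-F(x')=\sum_{\emptyset\ne T\subseteq S}\phi_T(F_S)(x).
\]
By induction on $|S|$, the terms with $T\ne S$ agree. Hence $\I_S(F_S)=\phi_S(F_S)(x)=\phi_S(F)(x)$. The second claim follows from completeness and Eq.~\eqref{eq:complete}.
\end{proof}

\begin{lemma}\label{lem:local}
Let $\I$ satisfy Axioms 2, 3 and 5. Fix $x,x'$ and let $|T|=k$. If $B_T\partial_TF=B_T\partial_TG$, then $\I_T(F)=\I_T(G)$. In particular, $\I_T(F)=0$ if $B_T\partial_TF=0$.
\end{lemma}
\begin{proof}
Put $K=F-G$. Let $\Delta_iK$ be $K$ minus the function obtained from $K$ by setting $y_i=x_i'$, and let $\Delta_T=\prod_{i\in T}\Delta_i$. Then $\Delta_TK(y)$ is the integral of $\partial_TK$ as each coordinate $i\in T$ runs from $x_i'$ to $y_i$. Hence $B_T\Delta_TK=0$, and Axioms 5 and 2 give $\I_T(\Delta_TK)=\I_T(0)=0$. The difference $K-\Delta_TK$ is a finite sum of models, each of which does not vary in some feature of $T$ and so has score zero. By Axiom 3, adding all these terms to $G$ one at a time does not change $\I_T$.
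\end{proof}

\begin{lemma}\label{lem:replace}
Let $j\notin S$. For every $(x,x',F)$ there is a triple $(\tilde x,\tilde x',\tilde F)$, with $\tilde F\in\F$ and the same data $(x|_S,x'|_S,B_SF)$, such that $\tilde x_l\ne\tilde x_l'$ for all $l\notin S$ and $\tilde F$ varies only in features of $S\cup\{j\}$. Its normalized model is $\tilde f(z)=f(\pt{z|_S,z_j}_S)$. If $x_l\ne x_l'$ for all $l\notin S$, we can take $(\tilde x,\tilde x')=(x,x')$.
\end{lemma}
\begin{proof}
For each $l\notin S$ with $x_l=x_l'$, put $(\tilde x_l,\tilde x_l')=(b_l,a_l)$. Keep the other coordinates. An admissible extension of $F$ to $\R^n$ gives an admissible extension of $B_SF$ to $\R^S\times\R$. Put
\[
\tilde F(y)=B_SF\Big(y|_S,\ \frac{y_j-\tilde x_j'}{\tilde x_j-\tilde x_j'}\Big).\qedhere
\]
\end{proof}

\subsection{Uniqueness}
\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Let $\I$ satisfy Axioms 1--5. Lemma~\ref{lem:lower} settles all groups smaller than $k$, and also the case $k=n$. So let $n\ge2k+1$, and fix $(x,x',F)$ and $S$ with $|S|=k$. Both $\I$ and $\IS^k$ satisfy bundling, so by Lemma~\ref{lem:replace} we may assume that $E=\{i:x_i=x_i'\}$ is contained in $S$. We construct $G\in\F$ with
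\begin{equation}\label{eq:isolate}
B_S\partial_SG=B_S\partial_SF,\qquad B_T\partial_TG=0\quad\text{for all }|T|=k,\ T\ne S .
\end{equation}

Extend $F$ admissibly to $\R^n$. Regard it as a function of the variables $z_j=(y_j-x_j')/(x_j-x_j')$, $j\notin E$, with $y|_E$ as parameters. Since $n-|E|\geq2(k-|E|)+1$, Proposition~\ref{prop:interp} applies on $N\setminus E$ at order $k-|E|$. It gives an admissible $G_0$ such that, in these variables, $H_{S\setminus E}G_0=H_{S\setminus E}F$, and $H_{T\setminus E}G_0=0$ for every other $k$-subset $T\supseteq E$. Put $G=\Delta_EG_0$.

If $T\supseteq E$, then $\partial_TG=\partial_TG_0$, and Eq.~\eqref{eq:isolate} for $T$ follows by applying $\partial_E$ to the identities just obtained. If $T\not\supseteq E$, choose $i\in E\setminus T$. The operator $B_T$ evaluates $G$ only at points with $y_i=x_i'$, where $G$ vanishes. So $B_TG=0$, and hence $B_T\partial_TG=0$. This proves Eq.~\eqref{eq:isolate}.

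Apply Lemma~\ref{lem:local} to both methods, and use Lemma~\ref{lem:lower} for the middle equality:
\[
\I_S(F)=\sum_{|T|=k}\I_T(G)=\sum_{|T|=k}\IS^k_T(G)=\IS^k_S(F).\qedhere
\]
\end{proof}

\subsection{Non-Uniqueness}
\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Let $k<n\le2k$. Put $Z_S=0$ for $|S|<k$, and for $|S|=k$ put
\[
Z_S(f)=\sum_{R\subseteq S}(-1)^{|R|}\binom{n-|R|}{k}\int_{[0,1]^S}H_Sf\Big(u,\min_{i\in S\setminus R}u_i\Big)du\;-\int_{[0,1]^S}H_Sf(u,0)\,du .
\]
The family $Z$ is linear and symmetric, and $Z_S$ depends only on $H_Sf$. So, for every $\lambda\in\R$, the method $\IS^k+\lambda Z$ is linear and symmetric and satisfies Axioms 2--5. It remains to show that $\sum_SZ_S=0$ and that $Z\ne0$.

\medskip\noindent\textbf{The sum vanishes.}
By the synergy decomposition, we may assume that $f$ varies only in the features of a set $T$ and vanishes whenever one of them is $0$. If $|T|<k$, then $H_Sf=0$ for all $|S|=k$. So let $\tau=|T|\geq k$.

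For $|R|=r\le k$, let $f^R$ be the function of the variables in $N\setminus R$ obtained by integrating $\partial_Rf$ over $[0,1]^R$. The integral indexed by $R$ in $Z_S(f)$ is $J_{S\setminus R}(f^R)$. If $R\not\subseteq T$, then $f^R=0$. If $R\subseteq T$, then $f^R$ is $f$ with the variables of $R$ set to $1$. In that case $f^R(\one)=f(\one)$, and all synergies of $f^R$ of size less than $k-r$ vanish, since $|T\setminus R|\ge k-r$. Eq.~\eqref{eq:complete}, applied on $N\setminus R$ at order $k-r$, gives $\sum_{S\supseteq R,\,|S|=k}J_{S\setminus R}(f^R)=f(\one)$. Together with Eq.~\eqref{eq:phi}, this yields
\[
\sum_{|S|=k}Z_S(f)=f(\one)\left[\sum_{r=0}^k(-1)^r\binom\tau r\binom{n-r}k-\delta_{\tau k}\right],
\]
where $\delta$ is the Kronecker delta. Because $n\le2k$, we have $\binom{n-r}k=0$ for $k<r\le\tau$, so the sum may be extended to $r=\tau$. By inclusion--exclusion it then counts the $k$-subsets of $N$ that contain $T$. There are $\delta_{\tau k}$ of these, so the bracket is zero.

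\medskip\noindent\textbf{The family is not zero.}
Take $x'=a$, $x=b$, $j\notin S$, and $f(z)=z_j^M\prod_{i\in S}z_i$ with $M\geq1$. Then $H_Sf(u,t)=t^M$. Since $\int_{[0,1]^p}(\min u)^Mdu=\binom{M+p}p^{-1}$ for $p\geq0$,
\[
Z_S(f)=\sum_{r=0}^{n-k}(-1)^r\binom kr\binom{n-r}k\binom{M+k-r}{k-r}^{-1}.
\]
As $M\to\infty$, the $r^{\text{th}}$ term has exact order $M^{r-k}$. The term $r=n-k$ dominates, so $Z_S(f)\neq0$ for large $M$.
\end{proof}

\section{Proofs of the Properties of Integrated Synergies}

\subsection{Proof of Proposition~\ref{prop:formulas}}\label{app:formulas}
\begin{proof}
(i) Split the integral $J_S(f)$ according to the smallest coordinate $u_i=t$, and integrate each other coordinate over $[t,1]$. This gives
\[
J_S(f)=\sum_{i\in S}\ \sum_{R\subseteq S\setminus\{i\}}(-1)^{k-1-|R|}\int_0^1(\partial_if)(\pt{\one,t}_R)\,dt .
\]
In the original coordinates, $t\mapsto\pt{\one,t}_R$ is the straight path from $x_R$ to $x$. As $i\notin R$, the last integral is $\IG_i(x,x_R,F)$.

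(ii) Here $f(z)=F(x)\prod_iz_i^{m_i}$. Both sides vanish if $m_i=0$ for some $i\in S$. Otherwise
\[
J_S(f)=F(x)\int_{[0,1]^S}\ \prod_{i\in S}m_iu_i^{m_i-1}\prod_{j\notin S}(\min u)^{m_j}\,du .
\]
For each $i$ with $m_i>0$, take an independent random variable $U_i$ on $[0,1]$ with distribution function $u^{m_i}$. The integral is the probability that the $U_i$ with $i\in S$ are the $k$ largest. The variables $-\log U_i$ are exponential with rates $m_i$. By memorylessness, listing them in increasing order is the stated sampling scheme.

(iii) If all $m_i\in\{0,1\}$ and at least $k$ are positive, the sample in (ii) is a uniform $k$-subset of $\{i:m_i=1\}$. This is the Shapley--Taylor rule. Both methods assign a nonconstant monomial in fewer than $k$ features to its own group, and both are linear.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:weak}}\label{app:weak}
\begin{proof}
The method $\IS^k$ has the stated properties by Appendix~\ref{app:exist}, since Axiom 4 implies Eq.~\eqref{eq:weak}. For uniqueness it suffices to derive Axiom 4. Let $1\le|T|<k$, suppose $F(y_T)$ is constant, and choose $j\notin T$. The constancy assumption says that $B_TF(\cdot,0)$ is constant, so it is preserved by Lemma~\ref{lem:replace}. By that lemma and bundling for $T$, we may assume that $F$ varies only in features of $T\cup\{j\}$. Then $F=\sum_{W\subseteq T\cup\{j\}}\phi_W(F)$ and $\phi_T(F)=0$. The terms with $W\not\supseteq T$ have $\I_T=0$ by null feature, and the term $W=T\cup\{j\}$ has $\I_T=0$ by Eq.~\eqref{eq:weak}. Axiom 3 gives $\I_T(F)=0$.
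\end{proof}

\section{Proof of Theorem~\ref{thm:mono}}\label{app:mono}
\begin{proof}
Monotonicity of $\IS^k$ is immediate from Eq.~\eqref{eq:HJ}. Uniqueness for $k=n$ is Lemma~\ref{lem:lower}.

Let $k=n-1$. For $S=N\setminus\{j\}$, Shapley--Taylor assigns the score
\[
\phi_S(F)(x)+\frac1n\phi_N(F)(x)=\int_{[0,1]^S}\Big[\frac{n-1}nH_Sf(u,0)+\frac1nH_Sf(u,1)\Big]du ,
\]
and it assigns smaller groups their synergies. It therefore satisfies Axioms 1--6. On $f=z_j^2\prod_{i\in S}z_i$ it gives $S$ the score $1/n$, while $\IS^k$ gives $2/(n(n+1))$. So uniqueness fails.

Now let $n\geq k+2$ and let $\I$ satisfy Axioms 1--6. By Lemma~\ref{lem:lower}, we need only consider a group $S$ of size $k$. If $x_i=x_i'$ for some $i\in S$, then $\partial_Sf=0$, and comparison with the zero model gives $\I_S(F)=0=J_S(f)$. Otherwise Lemma~\ref{lem:replace} lets us assume that $x_i\ne x_i'$ for all $i\in N$. Fix such a pair $x,x'$. Every polynomial is then a normalized model. Below, $T$ ranges over $k$-subsets, and $H_Tf$ is considered on $[0,1]^T\times[0,1]$. By monotonicity, $\I_T(F)$ depends only on $f$, and we write it as $\I_T(f)$.

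\medskip\noindent\textbf{Step 1: Extension to a larger space.}
For a continuous $w$ on $[0,1]^T$, let $p_{T,w}(z)$ be the integral of $w$ over $\prod_{i\in T}[0,z_i]$. Then $H_Tp_{T,w}(u,t)=w(u)$, and $H_{T'}p_{T,w}=0$ for the other $k$-subsets $T'$. For normalized models $f,g$ and polynomial $w$, we claim that
\begin{align}
\textstyle\sum_T\I_T(f)&=\textstyle\sum_TJ_T(f),\label{eq:m1}\\
\I_T(f+p_{T,w})&=\I_T(f)+\textstyle\int_{[0,1]^T} w,\label{eq:m2}\\
\I_T(f)-\I_T(g)&\le\max\,(H_Tf-H_Tg).\label{eq:m3}
\end{align}
Eq.~\eqref{eq:m1} is Lemma~\ref{lem:lower}. By Axioms 2 and 3, adding $p_{T,w}$ changes no $\I_{T'}$ with $T'\ne T$, so Eq.~\eqref{eq:m2} follows from Eq.~\eqref{eq:m1}. For Eq.~\eqref{eq:m3}, let $c$ be the maximum. Apply Lemma~\ref{lem:replace} to $f$ and $g$ with the group $T$ and the same $j\notin T$. This preserves their scores for $T$, and $\partial_T\tilde f(z)=H_Tf(z|_T,z_j)$, and likewise for $g$. Hence $\partial_T\tilde f\le\partial_T(\tilde g+p_{T,c})$ on $[0,1]^n$. Monotonicity and Eq.~\eqref{eq:m2} give Eq.~\eqref{eq:m3}.

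Let $X$ be the completion of the polynomials in the norm $\max_{W\subseteq N}\max_{[0,1]^n}|\partial_Wf|$. By polynomial approximation, $X$ contains all smooth functions on the cube, all products $\prod_i\psi_i(z_i)$ with $\psi_i\in C^1([0,1])$, and all $p_{T,w}$ with $w$ continuous. By Eq.~\eqref{eq:m3}, $\I_T$ is Lipschitz in this norm, so it extends uniquely and continuously to $X$. Eqs.~\eqref{eq:m1}--\eqref{eq:m3} persist for $f,g\in X$ and continuous $w$.

\medskip\noindent\textbf{Step 2: The region $t>\min u$ does not matter.}
We show that for every $k$-subset $S$ and all $f,g\in X$,
\begin{equation}\label{eq:m4}
H_Sf\le H_Sg\ \text{ on }\{t\le\min u\}\quad\Longrightarrow\quad\I_S(f)\le\I_S(g).
\end{equation}
Choose distinct $j,j'\notin S$, which is possible since $n\geq k+2$. For $l\in S$ and $\theta\in(0,1)$, put $A=(S\setminus\{l\})\cup\{j,j'\}$ and
\[
\alpha(s)=\max(s-\theta,0)^2,\qquad\beta(s)=-\max(\theta-s,0)^2,\qquad q_{l,\theta}(z)=\beta(z_l)\prod_{i\in A}\alpha(z_i).
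\]
If $T\not\subseteq A\cup\{l\}$, then $H_Tq_{l,\theta}=0$. If $T\subseteq A$, then $H_Tq_{l,\theta}$ contains the factor $\alpha(t)\beta(t)=0$. In the remaining case $l\in T\subseteq A\cup\{l\}$, and
\[
H_Tq_{l,\theta}(u,t)=\beta'(u_l)\,\alpha(t)^2\prod_{i\in T\setminus\{l\}}\alpha'(u_i)\ \geq0 .
\]
This is nonzero only if $u_l<\theta<t$, so it vanishes at $t=\min u$. Thus every nonnegative finite combination $q$ of the $q_{l,\theta}$ has $H_Tq\geq0$ and $J_T(q)=0$ for all $T$. Adding $q$ to an element of $X$ decreases no $\I_T$, by Eq.~\eqref{eq:m3}, and preserves their sum, by Eq.~\eqref{eq:m1}. So it changes no $\I_T$.

Assume the hypothesis of Eq.~\eqref{eq:m4}. Put $h=H_Sf-H_Sg$ and let $\varepsilon>0$. The set of $u\in[0,1]^S$ with two equal coordinates is compact and has measure zero. Choose a continuous $w\geq0$ with $\int w\le\varepsilon$ and $w\geq\max|h|$ on that set. At each point of the compact set
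\[
\Omega=\{(u,t):h(u,t)\geq\varepsilon+w(u)\},
\]
the coordinates of $u$ are distinct and $t>\min u$. Let $u_l$ be the smallest coordinate, and take $\theta$ slightly larger than $u_l$. Then $H_Sq_{l,\theta}>0$ at that point. By compactness, some nonnegative finite combination $q$ has $H_Sq\geq h$ on $\Omega$. Hence $h\le\varepsilon+w+H_Sq$ everywhere. By Eqs.~\eqref{eq:m3} and \eqref{eq:m2},
\[
\I_S(f)\le\I_S(g+p_{S,\varepsilon+w}+q)\le\I_S(g)+2\varepsilon .
\]
Letting $\varepsilon\to0$ proves Eq.~\eqref{eq:m4}.

\medskip\noindent\textbf{Step 3: The region $t<\min u$ does not matter.}
Fix $S$ and $j\notin S$, and put
\[
q^*(z)=\sum_{T\subset S\cup\{j\},\,|T|=k}p_{T,\min}(z)-\prod_{i\in S\cup\{j\}}z_i ,
\]
where $\min$ denotes the function $u\mapsto\min u$. Then $H_Tq^*=\min u-t$ for $T\subset S\cup\{j\}$, and $H_Tq^*=0$ for all other $T$. In particular, $J_T(q^*)=0$ for all $T$. For $C\geq0$, adding $Cq^*$ decreases no $\I_T$, by Eq.~\eqref{eq:m4}, and preserves their sum. So it changes no $\I_T$.

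Let $f$ be a normalized model. Put $w(u)=H_Sf(u,\min u)$, $p=p_{S,w}$ and $C=\max|\partial H_Sf/\partial t|$. On $\{t\le\min u\}$ we have $|H_Sf-H_Sp|\le C\,H_Sq^*$. Eq.~\eqref{eq:m4} gives
\[
\I_S(f)\le\I_S(p+Cq^*)=\I_S(p)\le\I_S(f+Cq^*)=\I_S(f).
\]
By Eq.~\eqref{eq:m2}, $\I_S(p)=\int w=J_S(f)$. Therefore $\I_S(f)=J_S(f)$.
\end{proof}

\section{Proofs for Models of Lower Regularity}\label{app:regularity}

\subsection{Proof of Corollary~\ref{cor:C1}}
\begin{proof}
With its scores of size $k$ defined by Eq.~\eqref{eq:IGform}, $\IS^k$ is linear and continuous on $C^1([a,b])$. Polynomials are dense in this space, so completeness extends to it. The scores of smaller groups are synergies and satisfy Axioms 2 and 4. Suppose $|S|=k$ and $F$ does not vary in some $j\in S$. In Eq.~\eqref{eq:IGform}, the terms with $i=j$ vanish, and the others cancel in pairs $R$, $R\cup\{j\}$. This gives null feature. Bundling holds because the formula uses only $x|_S$, $x'|_S$ and first derivatives of $B_SF$.

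Any method satisfying Axioms 1--5 agrees with $\IS^k$ on polynomials, by Theorem~\ref{thm:main}(i) for the polynomial class. If it is continuous, it agrees with $\IS^k$ everywhere by density.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:relu}}
\begin{proof}
Suppose $\I$ is such a method, and take $x'=a$, $x=b$. For $|T|>k$, the function
\[
F_T(y)=\min_{i\in T}\frac{y_i-a_i}{b_i-a_i}
\]
is a ReLU network. If $|S|<k$, then $F_T(y_S)=0$ for all $y\in[a,b]$, so $\I_S(F_T)=0$ by Axiom 4. If $S\not\subseteq T$, then $\I_S(F_T)=0$ by Axiom 2. If $|S|=k$ and $S\subset T$, then $B_SF_T$ does not depend on $T$, so by Axiom 5 neither does $c_S=\I_S(F_T)$. Completeness gives
\[
\sum_{S\subset T,\ |S|=k}c_S=1\qquad\text{for all }|T|>k.
\]
Fix $T_0$ of size $k+2$, and add these equations over its $k+2$ subsets of size $k+1$. Each $c_S$ with $S\subset T_0$ is counted twice, so the equation for $T_0$ gives $2=k+2$. This contradicts $k\geq1$.
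\end{proof}

\end{document}
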